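# A Short Convergence Proof for the Sequential Parametric Convex Approximation Method for Bilinear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Lee and Hu for their sequential convex method, which minimizes a differentiable convex function over a closed convex set subject to a bilinear matrix inequality (BMI). For any infinite sequence generated by the method from a feasible point, we show that every limit point is feasible, and that it is stationary if the Mangasarian-Fromovitz constraint qualification holds there. The proof works directly with the linear matrix inequality (LMI) of the subproblem. One matrix identity gives feasibility, and one separating hyperplane gives the Lagrange multiplier. No Schur complement, norm estimate, or multiplier of a subproblem is needed.

*Key words:* Bilinear matrix inequality; sequential convex approximation; stationary point; separating hyperplane.

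## 1 Introduction

This paper concerns the minimization of a convex function under a BMI constraint, a problem that includes static output-feedback design and other structured control problems. A common approach is to solve a sequence of convex problems. In [2], the BMI was linearized at each iterate. In [3,4], it was replaced by convex inner approximations, in the spirit of the scalar methods of [5,6]. Lee and Hu [1] introduced an inner approximation with a weight matrix that is optimized along with the decision variable. Their main result [1, Proposition 5] states that a bounded sequence of iterates has a stationary limit point, provided that the Mangasarian-Fromovitz constraint qualification (MFCQ) holds at every feasible point.

Two kinds of convergence proof are relevant here. The first follows the multipliers of the subproblems. In [1], the LMI is converted by Schur complements into a nonlinear surrogate, which is shown to majorize the BMI and to match it to first order. The steps are then shown to vanish, the MFCQ is transferred to the subproblems, and their multipliers are proved to be bounded before a limit is taken. The related result [4, Theorem 3.2] assumes a constraint qualification for the subproblems and concerns limit points of the primal-dual sequence.

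The second kind shows that a limit point solves a limiting convex subproblem. For scalar constraints, Lu [7, Theorem 3.4] did this with Robinson's error bound. The simplest argument that we know of is that of Razaviyayn, Tseng and Luo [8, Appendix, Part II], also for scalar constraints. It uses the fact that a strictly feasible point of the limiting subproblem is feasible for nearby subproblems. To carry that argument over to [1], one must still:

- construct the surrogate and verify its majorization, convexity, and tangency;
- derive Slater's condition from the MFCQ;
- pass from strictly feasible points to all feasible points;
- invoke the Karush-Kuhn-Tucker (KKT) theorem for convex conic programs.

The aim of this paper is a proof that needs none of these four steps. We keep the LMI as it is and use two observations. First, the BMI matrix equals $V\mathcal M V^T$, where $\mathcal M$ is the LMI matrix and $V$ is explicit. Second, at a limit point the limiting LMI matrix is block diagonal with negative definite auxiliary blocks. A separating functional must therefore vanish outside the leading block, and that block is the linearization appearing in the MFCQ and the KKT condition. The argument covers every limit point at which the MFCQ holds, and it does not need the regularization term of the method.

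Several ingredients are borrowed. The use of strictly feasible test points is from [8]. The separation step is the classical proof of the convex theorem of the alternative [9], [10, Section 5.3.2]. Recovering a BMI from a larger LMI by a congruence is a familiar device in control (see, e.g., [11]), and the proof of [1, Proposition 2] uses such a multiplication after a Schur complement. Our contribution is the shorter route obtained by applying these ideas to the unreduced LMI.

## 2 Preliminaries

We write $\mathbb S^p$ for the symmetric $p\times p$ matrices, $\preceq$ and $\prec$ for the semidefinite and definite orders, $X\circ Y:=\operatorname{trace}(X^TY)$, and $\operatorname{He}\{X\}:=X+X^T$. The problem is

$$
\min_z\ f(z)\quad\text{s.t.}\quad z\in\Omega,\qquad \mathcal F[z]:=C+\mathcal L[z]+\operatorname{He}\{\mathcal A[z]\mathcal B[z]\}\preceq0. \tag{1}
$$

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $C\in\mathbb S^p$. The maps $\mathcal L$, $\mathcal A$, $\mathcal B$ are linear, with values in $\mathbb S^p$, $\mathbb R^{p\times q}$, $\mathbb R^{q\times p}$, respectively. In [1], $\mathcal A$ and $\mathcal B$ depend on disjoint groups of variables, which is a special case. The feasible set of (1) is closed and is denoted by $\mathcal D$.

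Let $D\mathcal F[w]$ be the derivative of $\mathcal F$ at $w$, with adjoint $D\mathcal F[w]^*$, and let

$$
\mathcal T[z;w]:=\mathcal F[w]+D\mathcal F[w][z-w]
$$

be the linearization at $w$. Since $\mathcal F$ is quadratic,

$$
\mathcal F[z]=\mathcal T[z;w]+\operatorname{He}\{\mathcal A[z-w]\,\mathcal B[z-w]\}. \tag{2}
$$

**Definition 1** *A point $\bar z\in\mathcal D$ is stationary if some $\Lambda\in\mathbb S^p$ satisfies the KKT condition*

$$
0\in\nabla f(\bar z)+D\mathcal F[\bar z]^*\Lambda+\mathcal N_\Omega(\bar z),\qquad \Lambda\succeq0,\qquad \Lambda\circ\mathcal F[\bar z]=0, \tag{3}
$$

*where $\mathcal N_\Omega(\bar z):=\{v: v^T(z-\bar z)\le0\ \text{for all } z\in\Omega\}$.*

**Definition 2** *The MFCQ holds at $\bar z\in\mathcal D$ if $\mathcal T[\xi;\bar z]\prec0$ for some $\xi\in\Omega$.*

The only result of convex analysis that we use is the separating hyperplane theorem [10, Section 2.5.1]: *if a nonempty convex subset $U$ of a finite-dimensional Euclidean space does not contain $0$, then some $v\neq0$ satisfies $\langle v,u\rangle\ge0$ for all $u\in U$.*

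We also use three elementary facts about a symmetric matrix $Z$:

- $Z\succeq0$ if and only if $Z\circ Y\ge0$ for all $Y\succeq0$.
- If $Z\succeq0$, $Z\ne0$ and $Y\succ0$, then $Z\circ Y>0$.
- If $Z\succeq0$ has a zero diagonal block, then the corresponding rows and columns are zero.

## 3 The sequential parametric convex approximation method

For $z,w\in\mathbb R^n$ and $S,R\in\mathbb S^q$, put $A:=\mathcal A[z-w]$, $B:=\mathcal B[z-w]$, and

$$
\mathcal M[z,S;w,R]:=
\begin{bmatrix}
\mathcal T[z;w] & AR & B^T\\
RA^T & S-2R & 0\\
B & 0 & -S
\end{bmatrix}.
$$

This matrix is affine in $z$ and jointly continuous in its four arguments. In this notation, the method of [1] reads as follows.

**Algorithm 1** Fix $\rho\ge0$, $c_2>c_1>0$ and $c_3>0$. Choose $z_0\in\mathcal D$ and set $S_0=I$. For $k=0,1,\dots$, let $(z_{k+1},S_{k+1})$ be any solution of

$$
\begin{aligned}
\min_{z\in\Omega,\ S\in\mathbb S^q}\quad& f(z)+\tfrac\rho2\|z-z_k\|^2\\
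\text{s.t.}\quad& \mathcal M[z,S;z_k,S_k]\preceq0,\\
& c_1I\preceq S\preceq c_2I,\qquad S-2S_k\preceq-c_3I.
\end{aligned}\tag{4}
$$

The algorithm in [1] is the case in which $\rho>0$ and $z_0$ is strictly feasible.

**Lemma 1** *With $V:=[\,I\ \ A\ \ A\,]$, we have $V\,\mathcal M[z,S;w,R]\,V^T=\mathcal F[z]$.*

**PROOF.** Multiplying out gives

$$
\mathcal T[z;w]+\operatorname{He}\{AB\}+A\big(2R+(S-2R)-S\big)A^T .
$$

The last term is zero, and the rest equals $\mathcal F[z]$ by (2). □

## 4 Convergence analysis

We now state the main result. Its last sentence contains [1, Proposition 5].

**Proposition 1** *Let $\{(z_k,S_k)\}_{k\ge0}$ be an infinite sequence generated by Algorithm 1. Every limit point $\bar z$ of $\{z_k\}$ is feasible for (1), and it is stationary if the MFCQ holds at $\bar z$. In particular, if $\{z_k\}$ is bounded and the MFCQ holds at every feasible point, then $\{z_k\}$ has a limit point and all its limit points are stationary.*

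**PROOF.** *Step 1: feasibility and descent.* Write $\mathcal M_k[z]:=\mathcal M[z,S_{k+1};z_k,S_k]$. Since $\mathcal M_k[z_{k+1}]\preceq0$, Lemma 1 gives $\mathcal F[z_{k+1}]\preceq0$. Hence every $z_k$ lies in $\mathcal D$, and so does $\bar z$.

The matrix $S_{k+1}$ satisfies the last line of (4). Comparing $(z_{k+1},S_{k+1})$ with $(z,S_{k+1})$ therefore gives

$$
z\in\Omega,\quad \mathcal M_k[z]\preceq0\quad\Longrightarrow\quad f(z_{k+1})\le f(z)+\tfrac\rho2\|z-z_k\|^2. \tag{5}
$$

This applies to $z=z_k$, because

$$
\mathcal M_k[z_k]=\operatorname{diag}(\mathcal F[z_k],\,S_{k+1}-2S_k,\,-S_{k+1})\preceq0 .
$$

Thus $f(z_k)$ is nonincreasing, and by continuity $f(z_k)\ge f(\bar z)$ for all $k$.

*Step 2: passing to the limit.* The matrices $S_k$ are bounded, so $(z_k,S_k,S_{k+1})\to(\bar z,\bar R,\bar S)$ along a subsequence. Put

$$
\bar{\mathcal M}[z]:=\mathcal M[z,\bar S;\bar z,\bar R],\qquad g(z):=f(z)+\tfrac\rho2\|z-\bar z\|^2-f(\bar z).
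$$

If $z\in\Omega$ and $\bar{\mathcal M}[z]\prec0$, then $\mathcal M_k[z]\prec0$ for all large $k$ in the subsequence. Using $f(z_{k+1})\ge f(\bar z)$ in (5) and taking the limit, we obtain

$$
z\in\Omega,\quad \bar{\mathcal M}[z]\prec0\quad\Longrightarrow\quad g(z)\ge0. \tag{6}
$$

*Step 3: separation.* Since $g$ is convex and $\bar{\mathcal M}$ is affine, the nonempty set

$$
U:=\{(t,Y)\in\mathbb R\times\mathbb S^{p+2q}:\ t>g(z),\ Y\succ\bar{\mathcal M}[z]\ \text{ for some } z\in\Omega\}
$$

is convex. By (6), it does not contain the origin. Hence some $(\lambda,Z)\neq0$ satisfies $\lambda t+Z\circ Y\ge0$ on $U$. We may increase $t$, or add any positive semidefinite matrix to $Y$, without leaving $U$, so $\lambda\ge0$ and $Z\succeq0$. Letting $(t,Y)$ tend to $(g(z),\bar{\mathcal M}[z])$ yields

$$
\lambda g(z)+Z\circ\bar{\mathcal M}[z]\ge0\qquad\text{for all } z\in\Omega. \tag{7}
$$

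*Step 4: the multiplier.* We have $g(\bar z)=0$ and $\bar{\mathcal M}[\bar z]=\operatorname{diag}(\mathcal F[\bar z],-Q)$, where $Q:=\operatorname{diag}(2\bar R-\bar S,\bar S)\succ0$ by the last line of (4). Let $\Lambda\in\mathbb S^p$ and $W\in\mathbb S^{2q}$ be the corresponding diagonal blocks of $Z$. At $z=\bar z$, inequality (7) reads

$$
\Lambda\circ\mathcal F[\bar z]-W\circ Q\ge0 .
$$

Both $\Lambda\circ\mathcal F[\bar z]$ and $-W\circ Q$ are nonpositive, so both are zero. As $Q\succ0$, this forces $W=0$, and then $Z=\operatorname{diag}(\Lambda,0)$. Thus $(\lambda,\Lambda)\ne0$, and (7) becomes

$$
\lambda g(z)+\Lambda\circ\mathcal T[z;\bar z]\ge0\qquad\text{for all } z\in\Omega,\quad\text{with equality at } z=\bar z. \tag{8}
$$

Suppose that the MFCQ holds at $\bar z$, with $\xi$ as in Definition 2. If $\lambda=0$, then $\Lambda\neq0$ and $\Lambda\circ\mathcal T[\xi;\bar z]<0$, contrary to (8). We may therefore rescale so that $\lambda=1$.

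The left side of (8) is minimized over the convex set $\Omega$ at $\bar z$, where its gradient is $\nabla f(\bar z)+D\mathcal F[\bar z]^*\Lambda$. The negative of this gradient thus lies in $\mathcal N_\Omega(\bar z)$. Together with $\Lambda\succeq0$ and $\Lambda\circ\mathcal F[\bar z]=0$, this is (3).

The last assertion of the proposition follows from the Bolzano-Weierstrass theorem. □

**Remark 1** *The MFCQ is used only to exclude $\lambda=0$. Without it, (8) still gives the Fritz John condition $0\in\lambda\nabla f(\bar z)+D\mathcal F[\bar z]^*\Lambda+\mathcal N_\Omega(\bar z)$ at every limit point. Strict feasibility and the lower bound on $f$, both assumed in [1], are not used.*

**Remark 2** *Like [1, Proposition 5], Proposition 1 takes the infinite sequence as given. Such a sequence always exists if $\rho>0$ and $c_3\le c_1\le1$, as in the experiments of [1]. Indeed, by induction and Lemma 1, $z_k\in\mathcal D$ and $S_k\succeq c_1I$, so $(z_k,c_1I)$ is feasible for (4). The minimum is attained because the constraints are closed, $S$ is bounded, and the objective is coercive in $z$.*

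## 5 Example

Consider the static output-feedback problem of [1, Section 5]. Given system matrices $(A_0,B_0,C_0)$ and $\varepsilon>0$, one minimizes $\alpha$ over $z=(P,G,\alpha)$ subject to $P=P^T\succeq\varepsilon I$ and

$$
\mathcal F[z]=\operatorname{He}\{PA_0\}+\operatorname{He}\{P(B_0GC_0-\alpha I)\}\preceq0 .
$$

As observed in [1], the MFCQ holds at every feasible point $\bar z=(\bar P,\bar G,\bar\alpha)$. Indeed, the choice $\xi=(\bar P,\bar G,\bar\alpha+1)$ gives $\mathcal T[\xi;\bar z]=\mathcal F[\bar z]-2\bar P\prec0$. By Proposition 1, every limit point of Algorithm 1 on this problem is stationary, whether or not the whole sequence is bounded.

## 6 Conclusion

We have proved the convergence theorem of Lee and Hu from one matrix identity and one application of the separating hyperplane theorem. The proof shows that every limit point of their method at which the MFCQ holds is stationary. Convergence of the whole sequence to a single point is not claimed.
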